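# The Complexity of ρ-Stationary Points in Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2021) showed that the limit points of ADMM for Quantization (ADMM-Q) are *ρ-stationary* once the penalty $\rho$ exceeds a small multiple of the smoothness constant $L$. We ask for which $\rho$ such a point can be found efficiently, by any method. For $\mu$-weakly convex losses on grids with $K$ levels and arbitrary per-coordinate spacings, the threshold is $\rho=\mu K/2+O(L)$. Above $\mu K/2+2L$, we give an algorithm that uses polynomially many gradients, whatever the spacings. Below $\mu(K-1)/2$, every randomized first-order method needs $2^{\Omega(d^{1/3})}$ queries in dimension $d$. For convex losses the threshold lies between $3L/2$ and $2L$. Finally, ADMM-Q and projected gradient descent can take exponentially many iterations for every fixed $\rho/L\ge1$, even on convex quadratics with two levels.

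## 1 Introduction

Quantizing a model means minimizing a loss over a product of small grids, usually with a separate scale for each group of weights. Global minimization is NP-hard, so guarantees are stated in terms of stationarity. Huang et al. (2021) call a grid point ρ-stationary if it is a fixed point of projected gradient descent (PGD) with step $1/\rho$. A smaller $\rho$ gives a stronger condition. Such points exist for $\rho\ge L$. They prove that all limit points of ADMM-Q are ρ-stationary when $\rho>2L$, or $\rho>\sqrt2L$ for convex losses. These guarantees are asymptotic.

**Brief Problem Description.** Suppose we want a ρ-stationary point after polynomially many gradient evaluations.

- How large must $\rho$ be, if any algorithm is allowed?
- Does the answer depend on the number of quantization levels?
- When the task is feasible, does ADMM-Q accomplish it?

Theorems 3.2 and 4.2 address the first two questions.

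| Loss and grid | Exponential for every method | Polynomial |
|---|---|---|
| convex | $\rho<3L/2$ | $\rho>2L$ |
| $\mu$-weakly convex, two levels | $\rho<(3L+\mu)/2$ | $\rho>2L+\mu$ |
| $\mu$-weakly convex, $K$ levels | $\rho<\mu(K-1)/2$ | $\rho>2L+\mu K/2$ |

The penalty needed for convergence does not depend on the bit-width. For nonconvex losses, the penalty needed for efficiency roughly doubles with each bit. With 8 bits and $\mu=L$, ADMM-Q converges above $2L$, while the efficiency threshold lies between $127.5L$ and $130L$. Theorem 5.1 answers the third question in the negative.

We determine the leading term $\mu K/2$ exactly, but an additive gap of at most $5L/2$ remains. In particular, the exact constant for convex losses is left open. All results are worst-case.

### 1.1 State of the art

**ADMM and stationarity.** The notion of ρ-stationarity parallels the $L$-stationarity of Beck and Eldar (2013). The analysis of Themelis and Patrinos (2020) gives convergence of ADMM for $\rho>\max\{L,2\mu\}$, a range that is tight for general nonconvex splitting. Lucas et al. (2026) quantize language models by ADMM and prove convergence when the penalties satisfy $\sum_t1/\rho_t<\infty$. To our knowledge, neither a polynomial bound independent of the spacings nor a superpolynomial lower bound was known for ρ-stationarity on grids with $\rho>L$.

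**Complexity of local solutions.** Finding a one-flip optimum of a binary quadratic is PLS-complete (Schäffer and Yannakakis, 1991). Finding a KKT point of a box-constrained quadratic is CLS-complete (Fearnley et al., 2024). Carmon et al. (2020) and Hollender and Zampetakis (2023) give lower bounds for continuous stationary points. Remark 4.3 explains why these results do not cover our problem.

**Borrowed techniques.** Processing variables in bands of similar weight, two bands at a time, comes from work on approximate equilibria (Bhalgat et al., 2010; Caragiannis et al., 2011; see also Caragiannis and Jiang, 2022). Revealing random directions one at a time and smoothing by infimal convolution are standard in oracle lower bounds (Guzmán and Nemirovski, 2015; Woodworth and Srebro, 2016). Gadgets that run a smaller copy of themselves twice are classical in local search; see, e.g., Vattani (2011).

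## 2 Problem Formulation

We consider $\min_{y\in\mathcal A}f(y)$ with $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_d$.

**Definition 2.1.** The set $\mathcal A$ is a *$K$-level grid* if each $\mathcal A_i$ is an arithmetic progression with at most $K$ terms and spacing $v_i>0$. A step $s\in\{\pm v_i\}$ in coordinate $i$ is *feasible* at $y$ if $y_i+s\in\mathcal A_i$.

**Assumption 2.2.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz and $f+\frac\mu2\|\cdot\|^2$ is convex, where $L>0$ and $0\le\mu\le L$.

**Definition 2.3** (Huang et al., 2021). A point $y$ is *ρ-stationary* if $y\in\arg\min_{a\in\mathcal A}\|a-y+\rho^{-1}\nabla f(y)\|$.

Equivalently, $(a-y_i)\partial_if(y)+\frac\rho2(a-y_i)^2\ge0$ for all $i$ and all $a\in\mathcal A_i$. The inequality for one step implies it for several steps in the same direction. So $y\in\mathcal A$ is ρ-stationary exactly when

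$$s\,\partial_if(y)\ge-\tfrac\rho2v_i^2\quad\text{for every } i \text{ and every feasible step } s.\tag{1}$$

An algorithm knows $\mathcal A,L,\mu,\rho$. A *query* at any $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$.

**Remark 2.4.** For $\rho>L$, the descent lemma bounds the number of PGD moves by $2(f(y^0)-\min_{\mathcal A} f)/((\rho-L)\min_iv_i^2)$. This can be exponential in the number of bits describing the spacings. Our hard instances have spacings spread over an exponential range, and this bound shows why some such spread is to be expected.

## 3 Banded Descent for Quantization (BAND-Q)

### 3.1 Description of BAND-Q

The difficulty is that fine coordinates can trigger coarser ones, whose moves then undo all the work at finer scales. We stop these cascades in two stages. Each band of coordinates is first optimized with a pull toward the center of its grid. It is then held near the resulting point by an $\ell_1$ penalty while the next band is optimized.

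Translate so that each $\mathcal A_i$ is symmetric about $0$. Fix $\varepsilon\in(0,1]$ and put

$$\xi=\varepsilon L/4,\qquad\tau=L+\mu K/2+2\xi,\qquad\Lambda=272K^2d/\varepsilon^2.$$

Group the coordinates by the value of $\lfloor\log_\Lambda v_i\rfloor$. Let $G_1,\dots,G_q$ be the nonempty groups, from coarse to fine, and let $G_0=\emptyset$. Write $V_g=\max_{i\in G_g}v_i$, and let $\mathbf 1_i$ be the $i$-th unit vector.

> **Algorithm 1: BAND-Q**
>
> **Input:** any $y\in\mathcal A$. **For** $g=1,\dots,q$:
>
> 1. **Anchor:** set $w=y$ and $\psi(x)=\frac\mu4\sum_{i\in G_g}x_i^2+\frac\tau2\sum_{i\in G_{g-1}}v_i|x_i-w_i|$.
> 2. **Initialize:** for each $i\in G_g$, set $y_i\in\arg\min_{a\in\mathcal A_i}a\,\partial_if(w)$.
> 3. **Descend:** while a feasible step $s$ in some coordinate $i\in G_{g-1}\cup G_g$ satisfies
> $$s\,\partial_if(y)+\tfrac{L+\xi}2v_i^2+\psi(y+s\mathbf 1_i)-\psi(y)<0,$$
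> take that step.

### 3.2 Convergence Analysis of BAND-Q

The key fact is that all motion in phase $g$ stays at the scale of $G_g$, although the coarser band $G_{g-1}$ is free to move. The proofs are in Appendix A.

**Lemma 3.1.** Phase $g$ takes at most $16K^2d\Lambda^2/\varepsilon$ steps, and it ends within distance $17K^2dV_g/\varepsilon$ of $w$.

**Theorem 3.2.** Under Assumption 2.2, on any $K$-level grid, BAND-Q returns a point that is ρ-stationary for every
$$\rho\ge(2+\varepsilon)L+\mu K/2.$$
It uses $O(d^4K^6/\varepsilon^5)$ gradient evaluations.

The bound depends neither on the spacings nor on the initial objective gap.

## 4 A Lower Bound for All First-Order Methods

Both of our lower bounds come from one statement about smooth convex functions.

**Proposition 4.1.** Fix $\varepsilon\in(0,\frac14]$. For every $m\ge2$ there are a dimension $d=O_\varepsilon(m^3)$, a vector $b\in\mathbb R^d_{>0}$, and a random convex function $h$ with $1$-Lipschitz gradient, with the following property. An algorithm making at most $2^m-2$ queries to $h$ has probability at most $2^{-m}$ of returning a point $x\in\prod_i[0,b_i]$ such that, for all $i$,

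$$x_i>0\ \Rightarrow\ \partial_ih(x)\ge\varepsilon b_i,\qquad x_i<b_i\ \Rightarrow\ \partial_ih(x)\le(\tfrac12-\varepsilon)b_i.\tag{2}$$

In the construction (Appendix B), a hidden sparse pattern spreads through a column of blocks of slowly increasing scale. The normalized derivative at its front is almost $1/2$, so (2) does not let it stop. Completing one pattern starts the next, and $m$ columns are reused for $2^m-1$ patterns.

**Theorem 4.2.** Fix $K\ge2$, $0\le\mu\le L$, and
$$L\le\rho<\max\Big\{\frac{3L+\mu}2,\ \frac{\mu(K-1)}2\Big\}.$$
There is $c>0$ such that, for all large $d$, some $K$-level grid in $\mathbb R^d$ and some distribution on functions satisfying Assumption 2.2 have the following property. Any randomized algorithm making at most $2^{cd^{1/3}}$ queries returns a ρ-stationary point with probability at most $2^{-cd^{1/3}}$.

**Remark 4.3.** Condition (1) with $\rho>L$ is weaker than one-flip optimality, so hardness of the latter does not transfer. The continuous lower bounds need a tolerance that is very small compared with $L$ times the size of the domain. In (1), the tolerance $\rho v_i/2$ is a fixed multiple of $L$ times the range of coordinate $i$.

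## 5 The Number of Iterations of ADMM-Q

ADMM-Q is the iteration

$$\begin{aligned}y^{r+1}&=\mathcal P_{\mathcal A}(x^r+\lambda^r/\rho),\\x^{r+1}&=\arg\min_x\ f(x)+\langle\lambda^r,x\rangle+\tfrac\rho2\|x-y^{r+1}\|^2,\\\lambda^{r+1}&=\lambda^r+\rho(x^{r+1}-y^{r+1}),\end{aligned}$$

where $\mathcal P_{\mathcal A}$ is the projection onto $\mathcal A$. It can be slow even where BAND-Q is polynomial.

**Theorem 5.1.** For every $\kappa\ge1$ and $m\ge1$ there are a two-level grid $\mathcal A\ni0$ of dimension $O(m\log2\kappa)$ and a convex quadratic $f$, with smoothness constant $L$, such that the following holds. With $\rho=\kappa L$, $x^0=y^0=0$ and $\lambda^0=-\nabla f(0)$, ADMM-Q changes $y^r$ at least $2^m$ times before $y^r$ can be ρ-stationary. The same holds for PGD from $0$ with step $1/\rho$.

The proof is in Appendix C.

# Supplementary Materials

Notation introduced in an appendix is local to it.

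## A Proofs in Section 3

At the end of phase $g$, the stopping rule gives, for every feasible step $s$,

$$s\,\partial_if(y)\ge-\tfrac{L+\xi}2v_i^2-\tfrac\mu4(2y_is+v_i^2)\qquad(i\in G_g),\tag{3}$$

$$s\,\partial_if(y)\ge-\tfrac{L+\xi+\tau}2v_i^2\qquad(i\in G_{g-1}\cup G_g).\tag{4}$$

For $i\in G_g$, inequality (4) follows from (3) and $|y_i|\le(K-1)v_i/2$.

**Proof of Lemma 3.1.** Let $F=f+\psi$ and $\Delta=K\sqrt d\,V_g$. Let $\bar y=w+\delta_0$ be the point after initialization. Write any later point of the phase as $y=w+\delta+\delta'$, with $\delta$ supported on $G_{g-1}$ and $\delta'$ on $G_g$.

We have $\|\delta_0\|,\|\delta'\|\le\Delta$. The initialization ensures $\langle\nabla f(w),\delta'-\delta_0\rangle\ge0$. Bound $f(y)$ from below by weak convexity at $w$, and $f(\bar y)$ from above by smoothness at $w$. This gives

$$F(y)-F(\bar y)\ge\sum_{i\in G_{g-1}}\Big[\delta_i\partial_if(w)-\tfrac\mu2\delta_i^2+\tfrac\tau2v_i|\delta_i|\Big]-2L\Delta^2.$$

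The point $w$ ended phase $g-1$, so (3) holds at $w$ for $i\in G_{g-1}$. Apply it in the direction of $\delta_i$ and multiply by $|\delta_i|/v_i$:

$$\delta_i\partial_if(w)\ge-\big(\tfrac{L+\xi}2+\tfrac\mu4\big)v_i|\delta_i|-\tfrac\mu2w_i\delta_i.$$

Moreover $w_i\delta_i+\delta_i^2=y_i\delta_i\le\frac{K-1}2v_i|\delta_i|$. Each bracket is therefore at least

$$\tfrac12\big(\tau-L-\xi-\tfrac{\mu K}2\big)v_i|\delta_i|=\tfrac\xi2v_i|\delta_i|.$$

By smoothness, each step lowers $F$ by at least $\xi v_i^2/2\ge\xi V_g^2/(2\Lambda^2)$. After $T$ steps,

$$\frac{TV_g^2}{\Lambda^2}+\sum_{i\in G_{g-1}}v_i|\delta_i|\le\frac{4L\Delta^2}\xi=\frac{16K^2dV_g^2}\varepsilon.$$

This bounds $T$. Since $v_i\ge V_g$ on $G_{g-1}$, it also gives $\|\delta\|\le16K^2dV_g/\varepsilon$. Adding $\|\delta'\|\le\Delta$ finishes the proof. ∎

**Proof of Theorem 3.2.** There are at most $d$ phases, so Lemma 3.1 gives the number of evaluations.

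Let $i\in G_g$. Inequality (4) holds for $i$ at the end of phase $\min\{g+1,q\}$, and $y_i$ never changes afterwards. For $k\ge0$ we have $V_{g+2+k}\le v_i\Lambda^{-1-k}$. By Lemma 3.1, the remaining phases change $\partial_if$ by at most

$$L\cdot\frac{17K^2d}\varepsilon\cdot\frac{2v_i}\Lambda=\frac{\xi v_i}2.$$

The output therefore satisfies (1) with $\rho=L+\tau+2\xi=(2+\varepsilon)L+\mu K/2$. ∎

## B Proofs in Section 4

### B.1 Construction

Let $1/\eta$ be a sufficiently large integer, depending only on $\varepsilon$. Put

$$p=\frac\eta4,\qquad t=1-2\eta,\qquad M=\frac9{\eta^2},\qquad D=2+\frac1{\sqrt{p(1-p)}},\qquad\delta=\frac\eta{4(D+1)}.$$

Fix an integer $J\ge8M/\eta$ with $\Gamma:=(1+\eta^2)^J>128D/\eta^2$. Let $n$ be a multiple of $1/p$, chosen below with $n=O_\varepsilon(m)$.

**Coordinates.** There are $m$ columns. Column $\ell$ consists of blocks $x_{\ell,j}\in\mathbb R^n$ for $1\le j\le(m+\ell)J$. Thus $d\le2m^2Jn$. Put

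$$\omega_j=(1+\eta^2)^{j-1},\qquad s_j=\sqrt{\omega_j},\qquad\Omega_\ell=\sum_{j\le(m+\ell)J}\omega_j.$$

Then $\Omega_{\ell+1}\ge\Gamma\Omega_\ell$ and $\Omega_1\ge mJ$. Each coordinate $i$ of block $(\ell,j)$ has $b_i=s_j/\sqrt{p(1-p)n}$.

**Hidden patterns.** Number the nodes of a complete binary tree $1,\dots,N=2^m-1$ in in-order. Node $\nu$ has height $\ell(\nu)\in\{1,\dots,m\}$, with leaves at height $1$. Its left and right children are $\nu^-$ and $\nu^+$.

Draw independent uniform subsets $S_\nu\subset\{1,\dots,n\}$ of size $pn$, and set

$$e_\nu=\frac{\mathbf 1_{S_\nu}-p\mathbf 1}{\sqrt{p(1-p)n}}.$$

These are unit vectors, and always $\langle e_\nu,e_{\nu'}\rangle\ge-p/(1-p)\ge-2p$. With $\ell=\ell(\nu)$, define

$$a^\nu_j(z)=\frac{\langle e_\nu,z_{\ell,j}\rangle}{s_j},\qquad g_\nu(z)=\frac1{\Omega_\ell}\sum_j\omega_ja^\nu_j(z)-\frac{3\eta}2,\qquad g_0\equiv1.$$

**The function.** Let $U_\ell$ be the set of $u\in[0,t]^{(m+\ell)J}$ with $|u_{j+1}-u_j|\le\eta$ for all $j$. Define the convex functions

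$$T_\nu(z)=\max_{u\in U_\ell}\Big\{\sum_j\omega_ju_j\big(a_j^\nu(z)-\eta\big)+Mu_1\max\{g_{\nu-1}(z),0\}\Big\},\tag{5}$$

$$H_\nu=T_\nu+\max\Big\{H_{\nu^-},\ \tfrac\eta8\Omega_\ell\,g_\nu+H_{\nu^+}\Big\},\tag{6}$$

with $H_\nu=T_\nu$ at the leaves. Let $H$ be the function at the root, and let $B=\{z:\|z_{\ell,j}\|\le Ds_j\text{ for all }\ell,j\}$. Finally, set

$$h(x)=\min_{z\in B}\ H(z)+\tfrac12\|x-z\|^2.\tag{7}$$

As a Moreau envelope, $h$ is convex with $1$-Lipschitz gradient. Its gradient is $x-z$, where $z$ is the minimizer.

### B.2 Two basic properties

**Branch selection.** On $B$ we have $0\le T_\nu\le2D\Omega_\ell$. By induction on the height, $0\le H_\nu\le4D\Omega_\ell$. Since $4D\Omega_{\ell-1}<\frac\eta8\Omega_\ell\cdot\frac\eta4$, we obtain:

> **(S)** Let $z\in B$. If $g_\nu(z)\ge\eta/4$, only the right branch attains the maximum in (6). If $g_\nu(z)\le-\eta/4$, only the left branch does.

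**The gradient.** We use the following chain rule (Hiriart-Urruty and Lemaréchal, 1993, Theorem VI.4.3.1). Let $\Psi,w_1,\dots,w_k$ be finite convex functions, with $\Psi$ nondecreasing in each argument. Then the subgradients of $\Psi(w_1,\dots,w_k)$ are the sums $\sum_ju_j\chi_j$ with $u\in\partial\Psi$ and $\chi_j\in\partial w_j$.

Applied to (6) at the minimizer $z$, it gives weights $\pi_\nu\ge0$ with $\pi_{\rm root}=1$ and $\pi_{\nu^-}+\pi_{\nu^+}=\pi_\nu$. Only branches attaining the maximum receive weight. Applied to (5), it gives a maximizer $u^\nu$ for each node. The optimality condition of (7) becomes

$$\nabla_{\ell,j}h(x)=x_{\ell,j}-z_{\ell,j}=s_j\sum_{\nu:\,\ell(\nu)=\ell}\big(\pi_\nu u_j^\nu+\zeta_\nu\big)e_\nu+\psi_{\ell,j}z_{\ell,j}.\tag{8}$$

Here $\psi_{\ell,j}\ge0$, and it vanishes if $\|z_{\ell,j}\|<Ds_j$. The number $\zeta_\nu\ge0$ collects the contributions of $g_\nu$ to (6) and to $T_{\nu+1}$. The weights $\pi$ sum to $1$ at each height, so

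$$\sum_{\ell(\nu)=\ell}\zeta_\nu\le\frac\eta8+\frac{mM}{\Omega_\ell}\le\frac\eta4.$$

In particular, the coefficients $\pi_\nu u_j^\nu+\zeta_\nu$ in (8) sum to at most $1$.

### B.3 Every solution contains the last pattern

**Lemma B.1.** If $x\in\prod_i[0,b_i]$ satisfies (2), then $x_{1,1}$ is a positive multiple of $\mathbf 1_{S_N}$.

*Proof.* We have $\|x_{\ell,j}\|\le(D-2)s_j$. By (8), $\|z_{\ell,j}\|\le(D-1)s_j$, so every $\psi_{\ell,j}$ is zero.

Consider a node with $\pi_\nu=1$. Write $u=u^\nu$ and $a_j=a_j^\nu$, and let $i$ be a coordinate of block $(\ell(\nu),j)$. By (8):

- If $i\notin S_\nu$, then $\partial_ih(x)/b_i\le\eta/4<\varepsilon$, so $x_i=0$.
- If $i\in S_\nu$, then $\partial_ih(x)/b_i\ge u_j-p$. So $x_i=b_i$ whenever $u_j>\theta:=\frac12-\varepsilon+p$.

Thus $a_j(x)$ is the mean of $x_i/b_i$ over $S_\nu$. It is nonnegative, and it equals $1$ if $u_j>\theta$. Using (8) again,

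$$a_j(z)-\eta\ \ge\ \mathbb 1[u_j>\theta]-u_j-\tfrac54\eta.\tag{9}$$

Call an index set $I$ *raisable* if $u+\sigma\mathbf 1_I\in U_\ell$ for some $\sigma>0$. Since $u$ is a maximizer in (5), every raisable set satisfies

$$\sum_{j\in I}\omega_j\big(a_j(z)-\eta\big)+M\max\{g_{\nu-1}(z),0\}\,\mathbb 1[1\in I]\le0.\tag{10}$$

Say that $\nu$ is *on* if $\max_ju_j=t$, and *off* otherwise.

*Claim 1: if $\nu$ is off, then $g_\nu(z)\le-\eta/2$.* The set of all indices is raisable, so this follows from (10).

*Claim 2: if $\nu$ is on, then $u\equiv t$ and $g_\nu(z)\ge\eta/4$.*

Suppose $u\not\equiv t$. Take adjacent indices $k,k'$ with $u_k=t>u_{k'}$. Let $I$ be the maximal run that starts at $k'$, leads away from $k$, and along which $u$ falls by exactly $\eta$ per index. By maximality, $I$ is raisable. It has at most $1/\eta$ elements, so its weights $\omega_j$ agree up to a factor $1+O(\eta)$.

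The right side of (9) is positive when $u_j>\theta$. If this holds throughout $I$, then (10) fails. Otherwise the values of $u$ on $I$ descend in steps of $\eta$ from $u_{k'}\ge1-3\eta$ into $[0,\theta]$. Comparison with integrals gives

$$\eta\sum_{j\in I,\ u_j>\theta}\big(1-u_j-\tfrac54\eta\big)\ge\frac{(1-\theta)^2}2-O(\eta),$$

$$\eta\sum_{j\in I,\ u_j\le\theta}\big(u_j+\tfrac54\eta\big)\le\frac{\theta^2}2+O(\eta),$$

with absolute implied constants. The leading terms differ by $\frac12-\theta=\varepsilon-p$. For small $\eta$, the weighted sum in (10) is therefore positive, a contradiction.

So $u\equiv t$. Now (9) gives $a_j(z)\ge7\eta/4$ for all $j$, and hence $g_\nu(z)\ge\eta/4$.

*Claim 3: if $g_{\nu-1}(z)\ge\eta/4$, then $\nu$ is on.*

Otherwise, the maximal run starting at index $1$ along which $u$ falls by exactly $\eta$ is raisable. It has at most $1/\eta$ elements, its weights are at most $2$, and the right side of (9) is at least $-1$. Then (10) gives $M\eta/4\le2/\eta$, which contradicts $M=9/\eta^2$.

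By Claims 1 and 2 and (S), the nodes with $\pi_\nu=1$ form a path from the root to a leaf. The path turns right at nodes that are on and left at nodes that are off. Suppose that it contains a node that is off, and let $\nu$ be the lowest one.

- If $\nu$ is not a leaf, the path turns left at $\nu$ and then always right. It ends at the leaf $\nu-1$, which is on.
- If $\nu$ is a leaf, then either $\nu=1$, or $\nu-1$ is the last node where the path turned right, which is on.

In all cases $g_{\nu-1}(z)\ge\eta/4$, contradicting Claim 3. So every node of the path is on, and the path ends at $N$. Since $u^N\equiv t>\theta$, the block $x_{1,1}$ equals $b_i$ on $S_N$ and $0$ elsewhere. ∎

### B.4 A query reveals at most one pattern

Let $H^{(r)}$ and $h^{(r)}$ be defined like $H$ and $h$, with $e_\nu$ replaced by $0$ for $\nu>r$. They depend only on $S_1,\dots,S_r$. Properties (S) and (8) hold for them too.

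**Lemma B.2.** Let $x\in\mathbb R^d$ and $r\ge1$. Suppose that
$$\langle e_\nu,x_{\ell(\nu),j}\rangle\le\delta\|x_{\ell(\nu),j}\|\quad\text{for all }\nu\ge r\text{ and all }j.\tag{11}$$
Then $h$ and $h^{(r)}$ have the same value and gradient at $x$.

*Proof.* Let $z$ be the minimizer defining $h^{(r)}(x)$. By (8),

$$(1+\psi_{\ell,j})z_{\ell,j}=x_{\ell,j}-s_j\sum_{\nu'\le r}c_{\nu'}e_{\nu'},\qquad c_{\nu'}\ge0,\quad\sum c_{\nu'}\le1.$$

Hence $\|x_{\ell,j}\|\le(1+\psi_{\ell,j})(D+1)s_j$. Take the inner product with the true vector $e_\nu$, for $\nu\ge r$. This gives

$$a_j^\nu(z)\le\delta(D+1)+2p<\eta.$$

So on a neighborhood of $z$ in $B$, both constructions have $a_j^\nu<\eta$ and $g_\nu<-\eta/2$ for all $\nu\ge r$. For $\nu>r$, both then have $T_\nu=0$, and by (S) both select the left branch. For $\nu\le r$, the functions $T_\nu$ and $g_\nu$ are the same in both.

By induction on the height, $H=H^{(r)}$ on that neighborhood. Thus $z$ is a local minimizer in (7), and by convexity it is the global one. ∎

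**Proof of Proposition 4.1.** A uniform set of size $pn$ is a Bernoulli($p$) set conditioned on an event of probability at least $1/(n+1)$. For a fixed $w\in\mathbb R^n$, Hoeffding's inequality therefore gives

$$\Pr\big[\langle e_\nu,w\rangle>\delta\|w\|\big]\le(n+1)e^{-2\delta^2p(1-p)n}.$$

Fix the algorithm's random bits, and count its output as one more query. There are then at most $N$ queries. Consider the simulated run in which query $r$ is answered using $h^{(r)}$. In this run, query $r$ depends only on $S_1,\dots,S_{r-1}$. So the probability that query $r$ violates (11) for some $r$ is at most

$$N^2\cdot2mJ\cdot(n+1)e^{-2\delta^2p(1-p)n}.$$

This is at most $2^{-m}$ for a suitable $n=O_\varepsilon(m)$.

If no violation occurs, Lemma B.2 shows that the simulated run is the true run. The output then satisfies $\langle e_N,x_{1,1}\rangle\le\delta\|x_{1,1}\|$. By Lemma B.1, every solution of (2) has $\langle e_N,x_{1,1}\rangle=\sqrt{1-p}\,\|x_{1,1}\|>\delta\|x_{1,1}\|$. So the output is not a solution. ∎

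**Proof of Theorem 4.2.** Put $\tilde h(x)=h(x)-\frac14\langle b,x\rangle$.

Suppose first that $\rho<\mu(K-1)/2$. Let $\mathcal A_i$ consist of $K$ equally spaced points from $0$ to $b_i$, and let $f=-\mu\tilde h$. Assumption 2.2 holds, and (1) is exactly (2) with
$$\varepsilon=\frac14-\frac\rho{2\mu(K-1)}>0.$$

Suppose next that $\rho<(3L+\mu)/2$. Let $\mathcal A_i=\{0,b_i\}$ and
$$f(x)=\tfrac L2\|x-b/2\|^2-(L+\mu)\tilde h(x).$$
Both $\frac L2\|\cdot\|^2-f$ and $f+\frac\mu2\|\cdot\|^2$ are convex. Since $\mu\le L$, Assumption 2.2 holds. Now (1) is exactly (2) with
$$\varepsilon=\frac14-\frac{\rho-L}{2(L+\mu)}>0.$$

In both cases a query to $f$ is simulated by one query to $h$. Apply Proposition 4.1 with $m=\Theta(d^{1/3})$, and pad with unused coordinates. ∎

## C Proof of Theorem 5.1

Scale so that $\rho=1$ and $L=1/\kappa$.

### C.1 Reduction to a scalar filter

Let $f_0$ be a quadratic with Hessian $LG$, where $0\preceq G\preceq I$. Double the dimension and define the orthogonal projection

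$$\Pi=\begin{pmatrix}G&\sqrt{G-G^2}\\\sqrt{G-G^2}&I-G\end{pmatrix}.$$

Let $f$ have Hessian $Q=L\Pi$ and the same linear term as $f_0$. Then $f$ is convex with smoothness constant $L$, and it equals $f_0$ when the new coordinates vanish.

Set $x^r=y^r=0$ for $r\le0$. The updates give $\lambda^r=-\nabla f(x^r)$ and $x^r-y^r=-Q(x^r-x^{r-1})$. Hence

$$y^{r+1}=\mathcal P_{\mathcal A}(y^r+\phi^r),\qquad\phi^r=-\nabla f(2x^r-x^{r-1}).$$

Since $Q^2=LQ$, we also have $Qx^r=\gamma Qx^{r-1}+(1-\gamma)Qy^r$, where $\gamma=L/(1+L)\le\frac12$. Therefore

$$\phi^r=\gamma\phi^{r-1}-(1-\gamma)\nabla f(2y^r-y^{r-1}),\qquad\phi^0=-\nabla f(0).\tag{12}$$

PGD has $\phi^r=-\nabla f(y^r)$, which satisfies (12) with $\gamma=\frac12$. So one argument covers both methods.

Give the new coordinates the grid $\{0,V\}$. While they equal $0$, (12) bounds $\phi^r$ independently of $V$. For large $V$ they never move, and we ignore them from now on.

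The original coordinates have grids $\{0,v_i\}$, and we call $p_i=y_i/v_i$ a *bit*. Its *force* is $F_i=-\partial_if_0/v_i$. For an affine function $X$, write $\hat X=X(2y^r-y^{r-1})$.

A bit equal to $0$ at time $r\ge1$ has $\phi_i^{r-1}\le v_i/2$. A bit equal to $1$ has $\phi_i^{r-1}\ge-v_i/2$. So (12) gives three rules.

- **(R1)** A bit at $0$ stays there if $\hat F_i<\frac12$.
- **(R2)** A bit at $1$ stays there if $\hat F_i>-\frac12$.
- **(R3)** A bit at $1$ falls if $\hat F_i\le-\frac52$ now and $\hat F_i\le1$ at all earlier times.

By (1), a point is not stationary if some bit at $0$ has $F_i>\frac12$.

### C.2 The counter

Put
$$\alpha=L/48,\qquad n=2N,\qquad\theta=\alpha/(2n),\qquad\beta=\alpha\theta^2/2.$$
Choose $N\ge5$ with $2^{4-N}<\beta/2$. Some $N=O(\log2\kappa)$ works.

There are $m$ layers. Layer $k$ has bits $p_{k,1},\dots,p_{k,n}$ with spacing $\theta^k$. Its parent is layer $k-1$ and its child is layer $k+1$. A layer is in *position* $P$ if exactly its first $P$ bits equal $1$. Layer $0$ is fictitious and stays in position $N-2$.

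Define three signals, which depend on $P\bmod N$:

| $P\bmod N$ | $0$ | $1\le P\le N-3$ | $N-2$ | $N-1$ |
|---|---|---|---|---|
| $E$ | $-2$ | $-2^{2-P}$ | $-2^{4-N}$ | $-2^{4-N}$ |
| $\mathrm{go}$ | $0$ | $0$ | $1$ | $1$ |
| $\mathrm{ack}$ | $0$ | $0$ | $0$ | $1$ |

Extend each signal $X$ to the affine function $X(0)+\sum_j(X(j)-X(j-1))p_j$ of a layer's bits. Put
$$\Phi_j=E+\alpha\,\mathrm{go}\cdot\mathbb 1[j=1]+\alpha\,\mathrm{ack}\cdot\mathbb 1[j=n].$$

In layers $k<m$, the bits $j\in\{N-1,2N-1\}$ are *waiting* bits. For them, set
$$O_j=\beta\big(p_{j-1}+p_{j-2}+p_{j-3}-\tfrac92\big).$$
All other bits are *ordinary*, with $O_j=\alpha(p_{j-1}-\frac12)$ and $O_1=-\alpha/2$. The forces are

$$F_{k,j}=\tfrac12+\Phi_j(p_{k-1})+O_j(p_k)+\sum_{i>j}\frac{\partial O_i}{\partial p_j}p_{k,i}+\theta^2\sum_i\frac{\partial\Phi_i}{\partial p_j}p_{k+1,i}-6\alpha p_{k,j}.$$

We call the last sum, with its factor $\theta^2$, the *child term*. It is absent for $k=m$.

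The functions $\theta^{2k}F_{k,j}$ have a symmetric Jacobian in $p$, so these forces come from a quadratic $f_0$. Its Hessian has diagonal $6\alpha$. Since $|\partial\Phi_i/\partial p_j|\le3$, the off-diagonal absolute row sums are at most $3\alpha+6n\theta=6\alpha$. The spectrum therefore lies in $[0,L]$, as C.1 requires.

When all bits and the signals go and ack lie in $[-1,2]$, we have three facts.

- $|F_{k,j}-\frac12-E(p_{k-1})|\le21\alpha<\frac12$.
- The child term has absolute value at most $6n\theta^2\le\alpha/4$.
- For a waiting bit, the child term is exactly $2\beta p_{k+1,n}$.

**Lemma C.1.** At all times every layer is in a position. In one iteration it stays, advances by one, or drops from $n$ to $0$. Moreover, with the parent's position read modulo $N$:

1. While the parent is at $N-2$, the layer stays or advances.
2. If the parent is at $N-1$ or has just left it, the layer is at $n$. It drops exactly one iteration after the parent leaves $N-1$.
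3. At all other times the layer is at $0$.

*Proof.* We use induction on time. The statement holds initially. Assume that it holds up to time $r$, and consider one layer. The magnitude of the parent's signal $E$ has shrunk by a factor of at most two per iteration. Thus $\hat E\le0$ and $\hat F\le1$ at all times so far.

*Bits at $1$.* If the parent is at $N-2$ or $N-1$, then $\hat E\ge-2^{4-N}$, and (R2) applies. Otherwise the parent has just left $N-1$. Then $\hat E\le-\frac72$, and all bits fall together by (R3).

*Bits at $0$.* If the layer has just dropped, then $\hat E=-2$, and (R1) applies. Otherwise a bit $j$ at $0$ has $\hat p_{k,i}=0$ for all $i\ge j$, and the ack term contributes nothing positive.

- Let $j$ be ordinary. Then $\hat F_{k,j}\le\frac12-\frac\alpha2+\frac\alpha4$, unless bit $j-1$ equals $1$, or $j=1$ and $\mathrm{go}=1$.
- Let $j$ be waiting. By (R1), it can rise only if
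$$\hat p_{k,j-1}+\hat p_{k,j-2}+\hat p_{k,j-3}+2\hat p_{k+1,n}\ge\tfrac92.$$
The first three terms sum to at most $4$, since at most one of those bits has just risen. The last term is also at most $4$. So the child is at $n$, and the layer is in one of the positions $j-3,j-2,j-1$. By item 3 applied to the child, that position is $j-1$.

Thus only the next bit of a layer can rise. A layer leaves $0$ only when its parent is at $N-2$. A parent leaves $N-2$ only when its child is at $n$. Together with the behavior of the bits at $1$, this proves the statement at time $r+1$. ∎

**Proof of Theorem 5.1.** Call a layer *live* if it is not at $n$ and its parent is at $N-2$ modulo $N$. Layer $1$ is live until it reaches $n$. Before that time, take the live layer with the largest index, and let $j$ be its first bit at $0$.

If $j$ is ordinary, its force is at least $\frac12-2^{4-N}+\frac\alpha2-\frac\alpha4>\frac12$. If $j$ is waiting, the layer is at $N-2$ modulo $N$. Its child is not live, so the child is at $n$. The force is then $\frac12-2^{4-N}+\frac\beta2>\frac12$. Hence $y^r$ is not ρ-stationary until layer $1$ reaches $n$.

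By Lemma C.1, every passage of a layer $k<m$ from $0$ to $n$ contains two disjoint such passages of layer $k+1$. So layer $m$ advances at least $2^{m-1}n\ge2^m$ times before layer $1$ reaches $n$. The dimension is $2mn=O(m\log2\kappa)$. ∎
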